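\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hf}{h_{\mathrm{full}}}
\newcommand{\ha}{h_{\mathrm{aggr}}}
\newcommand{\Dv}{\Delta_{\mathrm{var}}}
\newcommand{\Db}{\Delta_{\mathrm{bias}}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{The Correlation Threshold for Feature Aggregation:\\
a Proof based on Two-Point Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing two features by their average makes a linear regression more stable, at the price of some bias. Bonetti, Metelli and Restelli showed that the exchange pays off exactly when the correlation of the features reaches an explicit threshold. Their proof computes the variance and the bias of both regressions and subtracts the results.

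In this paper, we obtain the threshold without computing a regression coefficient. After an orthogonal change of coordinates, the training set has only two nonzero input points. The full model interpolates both. The aggregated model interpolates the first and predicts zero at the second. The theorem therefore amounts to comparing one noisy observation with the guess zero. The argument covers the finite-sample and the asymptotic statements together, needs neither Gaussian noise nor equal feature variances, and also gives the $D$-dimensional criterion.
\end{abstract}

\section{Introduction}\label{sec:intro}

Regression problems often contain several measurements of nearly the same quantity, such as the temperatures recorded at neighbouring stations. Least squares has difficulty in telling their effects apart, and the resulting coefficients are unstable. A natural remedy is to regress on the average of the measurements, which has a physical meaning of its own. Whether this improves the predictions depends on a bias-variance tradeoff.

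\citet{bonetti2023a} determine this tradeoff for two features with true coefficients $w_1,w_2$, given $n$ samples and noise variance $\sigma^2$. For standardized features, their main result says that averaging does not increase the Mean Squared Error (\emph{MSE}) if and only if the correlation of the features is at least
\[
1-\frac{2\sigma^2}{(n-1)(w_1-w_2)^2}.
\]
The result has an asymptotic and a finite-sample form (their Theorems 6 and 7), and it is the basis of their dimensionality reduction algorithm LinCFA.

In this paper, we prove both forms by reducing least squares to \emph{interpolation at two points}. The errors of the two models can then be read off directly, and the threshold comes from one $2\times2$ determinant. The contribution is the proof. The threshold is due to Bonetti et al., and both the general criterion behind it and the change of coordinates we use are classical, as discussed in Section~\ref{sec:existing}.

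\medskip
\noindent\textbf{Outline:}
Section~\ref{sec:prelim} fixes the assumptions and reviews the known proofs, and Section~\ref{sec:method} explains the idea. Section~\ref{sec:two} contains the whole proof of the main result. Section~\ref{sec:D} treats $D$ features, Section~\ref{sec:example} checks an example by hand, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:extra}, which the main proof does not use, adds a limit statement and recovers the intermediate formulas of Bonetti et al.

\section{Preliminaries}\label{sec:prelim}

We first describe the model (Section~\ref{sec:notation}) and then the earlier arguments with which ours should be compared (Section~\ref{sec:existing}).

\subsection{Notation and Assumptions}\label{sec:notation}

The feature vector $x=(x_1,\dots,x_D)$ has mean zero and covariance matrix $\Sigma$, and the regression function is $f(x)=w^Tx$. The training set consists of a matrix $\bX\in\R^{n\times D}$, with columns $\bx_1,\dots,\bx_D$, and of the targets $\mathbf{y}=\bX w+\epsilon$. As in \citet{bonetti2023a}, everything is conditional on $\bX$, and the test point $x$ is independent of the training set. Of the noise we require only
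\[
\E[\epsilon]=0,\qquad \E[\epsilon\epsilon^T]=\sigma^2I_n,\qquad \sigma>0,
\]
which includes their Gaussian model.

For a linear function $u(x)=m^Tx$, the variance and the sample variance are
\[
\sigma_u^2=m^T\Sigma m,\qquad \hat\sigma_u^2=\frac{\|\bX m\|^2}{n-1}.
\]
Sample moments are thus taken about the known mean zero, which is the convention of the original proofs. The correlation of $x_1$ and $x_2$ is $\rho$, and their sample correlation is $\hat\rho=\bx_1^T\bx_2/(\|\bx_1\|\|\bx_2\|)$.

The columns $\bx_1,\bx_2$ are linearly independent, as they must be for the bivariate regression to be defined. The covariance matrix of $(x_1,x_2)$ is nonsingular, since otherwise the sampled columns would almost surely be dependent.

Bonetti et al.\ obtain their \emph{asymptotic} statements by replacing each sample moment with the population moment in the finite-sample formulas, while keeping $n$. This is the same as evaluating those formulas at a training matrix with
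\begin{equation}\label{eq:asym}
\bX^T\bX=(n-1)\Sigma .
\end{equation}
We therefore call \eqref{eq:asym} the \emph{asymptotic setting}. For two features, Proposition~\ref{prop:limit} proves the corresponding statement about actual limits.

\subsection{Existing proofs}\label{sec:existing}

\subsubsection{Direct Computation}
\citet{bonetti2023a} solve the normal equations of both models and compute the means and covariances of the estimated coefficients. They substitute these into the definitions of variance and bias, and simplify the differences separately for each set of hypotheses. \citet{bonetti2023b} recover the asymptotic threshold from explicit variance and bias formulas for a nonlinear target. \citet{bonetti2024} derive asymptotic formulas for any number of inputs and express the criterion as a difference of $R^2$ coefficients. The closely related comparison between equal and fitted weights has a long history in psychometrics, surveyed by \citet{derooij2019}.

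\subsubsection{Restricted Least Squares}
Regressing on the average is the same as imposing the restriction $w_1=w_2$. It is classical that one linear restriction does not increase the \emph{MSE} matrix exactly when its violation is at most the standard deviation of the unrestricted estimate of that violation \citep{toro1968}; see also \citet{wallace1972}, \citet{hocking1976} and \citet{magnus1999}. Here the criterion reads
\begin{equation}\label{eq:classical}
(w_1-w_2)^2\le\var(\hat w_1-\hat w_2),
\end{equation}
and the threshold follows by evaluating the right-hand side. This is the closest earlier result. It contains the substance of the theorem, so we do not use it.

The matrix proof of \eqref{eq:classical} needs the formula for the restricted estimator and its covariance matrix. The shortest proof we know uses partialling out \citep{frisch1933} instead. One regresses $\bx_1$ on $\bx_1+\bx_2$ and rewrites the model in terms of the sum and the residual. One then solves the normal equations in these variables, computes the means, variances and covariance of the two estimates, and expands the norm of the residual.

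Our proof rests on the same orthogonality, but it needs only the existence of an orthonormal basis. It constructs no residual feature, solves no normal equations and computes no moments of estimated coefficients. The change of basis is the canonical form of a linear hypothesis \citep[see][Chapter 7]{lehmann2005}, which goes back to \citet{kolodziejczyk1935} and also underlies the QR method for least squares \citep{golub1965}. The saving comes from reading the transformed rows as training points in the original feature space.

\section{Proposed Methodology}\label{sec:method}

Let $h$ be a fitted model. Up to a noise term that is the same for all models, its \emph{MSE} is
\[
\E_{x,\epsilon}\big[(h(x)-f(x))^2\big]
=\underbrace{\E_x\big[\var_\epsilon(h(x))\big]}_{\text{variance}}
+\underbrace{\E_x\big[(\E_\epsilon[h(x)]-f(x))^2\big]}_{\text{(squared) bias}} .
\]
Let $\hf$ be the least squares fit on $x_1,x_2$, and let $\ha$ be the least squares fit on $(x_1+x_2)/2$. We denote by $\Dv$ the decrease in variance, and by $\Db$ the increase in bias, in passing from $\hf$ to $\ha$. The goal is to decide when $\Dv\ge\Db$.

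Consider first a single noisy observation of a number $\theta$. Reporting the observation has mean squared error $\sigma^2$, and reporting zero has squared error $\theta^2$. Zero is thus at least as good exactly when $\theta^2\le\sigma^2$. We will show that $\hf$ and $\ha$ differ by precisely this choice, made at one point where $x_1+x_2=0$.

\section{Two-dimensional Analysis}\label{sec:two}

In this section $D=2$. Subsection~\ref{sec:varbias} finds $\Dv$ and $\Db$ together, and Subsection~\ref{sec:threshold} rewrites their comparison in terms of the correlation.

\subsection{Variance and Bias Analysis}\label{sec:varbias}

The two differences share a positive factor, whose value is never needed.

\begin{theorem}\label{thm:key}
There is a number $c>0$, depending only on $\bX$ and $\Sigma$, such that
\begin{equation}\label{eq:key}
\Dv=c\,\sigma^2,\qquad \Db=c\,t^2(w_1-w_2)^2,
\qquad\text{where } t^2=\frac{\det(\bX^T\bX)}{\|\bx_1+\bx_2\|^2}.
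\end{equation}
\end{theorem}

\begin{proof}
Write $\bx_1,\bx_2,\mathbf y,\epsilon$ in an orthonormal basis of $\R^n$ whose first vector is parallel to $\bx_1+\bx_2$ and whose first two vectors span the columns of $\bX$. This preserves $\bX^T\bX$, the least squares loss, and the mean and covariance of the noise. The rows of $\bX$ become
\begin{equation}\label{eq:rows}
p=(p_1,p_2),\qquad q=(t,-t),\qquad (0,0),\ \dots,\ (0,0).
\end{equation}
Hence $0<\det(\bX^T\bX)=t^2(p_1+p_2)^2=t^2\|\bx_1+\bx_2\|^2$. This identifies $t^2$ and shows that $p,q$ is a basis of $\R^2$.

Up to a constant, the loss of a linear function $h$ is now $(h(p)-y_1)^2+(h(q)-y_2)^2$. So $\hf$ interpolates the targets at $p$ and at $q$. Every multiple of $x_1+x_2$ vanishes at $q$, so $\ha$ interpolates at $p$ and predicts $0$ at $q$, where $f(q)=t(w_1-w_2)$. By linearity, the errors at a test point $x=\lambda p+\mu q$ are
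\begin{equation}\label{eq:errors}
\begin{aligned}
\hf(x)-f(x)&=\lambda\epsilon_1+\mu\,\epsilon_2,\\
\ha(x)-f(x)&=\lambda\epsilon_1-\mu\,t(w_1-w_2).
\end{aligned}
\end{equation}
Since $\epsilon_1,\epsilon_2$ are centred and uncorrelated, aggregation removes the variance $\mu^2\sigma^2$ and adds the squared bias $\mu^2t^2(w_1-w_2)^2$. Averaging over $x$ gives \eqref{eq:key} with $c=\E_x[\mu^2]$, which is positive because $\Sigma$ is nonsingular.
\end{proof}

\subsection{Correlation Threshold}\label{sec:threshold}

We can now state the main result. Cases I and II are Theorems 6 and 7 of \citet{bonetti2023a}. When $w_1=w_2$, every threshold below is read as $-\infty$.

\begin{theorem}\label{thm:main}
The inequality $\Dv\ge\Db$ holds if and only if
\begin{equation}\label{eq:general}
\hat\rho^2\ge 1-\frac{\sigma^2\hat\sigma^2_{x_1+x_2}}
{(n-1)\hat\sigma^2_{x_1}\hat\sigma^2_{x_2}(w_1-w_2)^2}.
\end{equation}
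\textbf{Case I: asymptotic setting.} Under \eqref{eq:asym}, the condition is
\begin{equation}\label{eq:caseI}
\rho^2\ge 1-\frac{\sigma^2\sigma^2_{x_1+x_2}}
{(n-1)\sigma^2_{x_1}\sigma^2_{x_2}(w_1-w_2)^2}.
\end{equation}
If moreover $\sigma_{x_1}=\sigma_{x_2}=1$, it is
\begin{equation}\label{eq:unit}
\rho\ge 1-\frac{2\sigma^2}{(n-1)(w_1-w_2)^2}.
\end{equation}
\textbf{Case II: finite samples.} If $\hat\sigma_{x_1}=\hat\sigma_{x_2}=\hat\sigma_x$, the condition is
\begin{equation}\label{eq:caseII}
\hat\rho\ge 1-\frac{2\sigma^2}{(n-1)\hat\sigma_x^2(w_1-w_2)^2}.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:key}, $\Dv\ge\Db$ is equivalent to $t^2(w_1-w_2)^2\le\sigma^2$, where
\begin{equation}\label{eq:t}
t^2=(n-1)\,\frac{\hat\sigma^2_{x_1}\hat\sigma^2_{x_2}(1-\hat\rho^2)}{\hat\sigma^2_{x_1+x_2}} .
\end{equation}
This is \eqref{eq:general}. In Case II, $\hat\sigma^2_{x_1+x_2}=2\hat\sigma_x^2(1+\hat\rho)$, so $t^2=(n-1)\hat\sigma_x^2(1-\hat\rho)/2$, which gives \eqref{eq:caseII}. Under \eqref{eq:asym} the hats can be dropped, and \eqref{eq:general} and \eqref{eq:caseII} give \eqref{eq:caseI} and \eqref{eq:unit}.
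\end{proof}

\begin{remark}
The original Case II also assumes Gaussian noise and $\sigma_{x_1}=\sigma_{x_2}$. Neither was used. In fact, by \eqref{eq:errors}, the same threshold decides the comparison at every single test point with $\mu\ne0$, and the two predictions coincide when $\mu=0$.
\end{remark}

\begin{remark}
Interpolation at $q$ means that $\hat w_1-\hat w_2=y_2/t$, which has variance $\sigma^2/t^2$. The proof thus yields the classical form \eqref{eq:classical} as well.
\end{remark}

\section{Generalization: three and $D$ dimensions}\label{sec:D}

Suppose now that $f=w_1x_1+w_2x_2+g$, where $g=w_3x_3+\dots+w_Dx_D$. Following \citet{bonetti2023a}, we keep the same two models, which do not see $g$, and work in the asymptotic setting. The next result contains their Theorem 10 and Lemma 2. For $D=3$, the quantity $b$ below is their $\sigma_{x_3}(\rho_{x_1,x_3}-\rho_{x_2,x_3})w_3/(w_1-w_2)$.

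\begin{theorem}\label{thm:D}
Assume \eqref{eq:asym}, $\sigma_{x_1}=\sigma_{x_2}=1$ and $w_1\ne w_2$. Let
\[
a=\frac{\sigma^2}{(n-1)(w_1-w_2)^2},\qquad b=\frac{\cov(g,x_1-x_2)}{w_1-w_2}.
\]
Then $\Dv\ge\Db$ if and only if $a\ge2b$ and
\[
1-(a-b)-\sqrt{a(a-2b)}\ \le\ \rho\ \le\ 1-(a-b)+\sqrt{a(a-2b)} .
\]
\end{theorem}

\begin{proof}
Use the same basis of $\R^n$, so that the first two columns of $\bX$ have the rows \eqref{eq:rows}. Let $f_1,\dots,f_n$ be the coordinates of $\bX w$, so that $y_i=f_i+\epsilon_i$. By \eqref{eq:asym}, the mean square of a linear function of $x$ is its sum of squares over the rows of $\bX$, divided by $n-1$. On these rows $\hf$ predicts $(y_1,y_2,0,\dots,0)$ and $\ha$ predicts $(y_1,0,0,\dots,0)$. Only the second row differs, so
\[
\Dv=\frac{\sigma^2}{n-1},\qquad \Db=\frac{f_2^2}{n-1}.
\]
Since $\|\bx_1\|=\|\bx_2\|$, the vector $\bx_1-\bx_2$ is orthogonal to $\bx_1+\bx_2$, and is therefore parallel to the second basis vector. Hence
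\[
\Db=\frac{\big((\bx_1-\bx_2)^T\bX w\big)^2}{(n-1)\|\bx_1-\bx_2\|^2}
=\frac{\cov(f,x_1-x_2)^2}{2(1-\rho)}
=\frac{(w_1-w_2)^2(1-\rho+b)^2}{2(1-\rho)}.
\]
So $\Dv\ge\Db$ is equivalent to $(1-\rho+b)^2\le2a(1-\rho)$. Completing the square turns this into $\big(1-\rho-(a-b)\big)^2\le a(a-2b)$.
\end{proof}

\section{Numerical Validation}\label{sec:example}

As an illustration, we check Theorem~\ref{thm:key} against the usual least squares formulas on an example with unequal sample variances. Let $\bx_1=(1,0,-1)^T$, $\bx_2=(2,-2,0)^T$ and $\Sigma=I_2$. Then $\det(\bX^T\bX)=12$ and $\|\bx_1+\bx_2\|^2=14$, so $t^2=6/7$.

The full model is unbiased and has variance $\sigma^2\operatorname{tr}\big((\bX^T\bX)^{-1}\big)=5\sigma^2/6$. The aggregated model has variance $\sigma^2/7$ and mean prediction $\frac17(2w_1+5w_2)(x_1+x_2)$. Therefore
\[
\Dv=\tfrac{29}{42}\,\sigma^2,\qquad
\Db=\tfrac{29}{49}(w_1-w_2)^2=\tfrac{29}{42}\cdot\tfrac67\,(w_1-w_2)^2,
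\]
in agreement with \eqref{eq:key} for $c=29/42$.

\section{Conclusion and Future Work}\label{sec:conclusion}

In suitable coordinates, averaging two features replaces one noisy observation by zero. The correlation threshold says that the signal in this observation is no larger than the noise. This gives the finite-sample, asymptotic and $D$-dimensional criteria of \citet{bonetti2023a} from one reduction.

The argument shares two limitations with the original analysis. It is conditional on the training features, and for $D>2$ it concerns the setting \eqref{eq:asym} only. The effect of sampling fluctuations in the omitted features, and the error of the complete LinCFA algorithm with estimated thresholds, would need a separate study.

\begin{thebibliography}{99}

\bibitem[Bonetti et~al.(2023a)]{bonetti2023a}
P.~Bonetti, A.~M. Metelli and M.~Restelli (2023a).
Interpretable linear dimensionality reduction based on bias-variance analysis.
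arXiv:2303.14734. Theorem numbers refer to the March 2023 version.

\bibitem[Bonetti et~al.(2023b)]{bonetti2023b}
P.~Bonetti, A.~M. Metelli and M.~Restelli (2023b).
Nonlinear feature aggregation: two algorithms driven by theory.
arXiv:2306.11143.

\bibitem[Bonetti et~al.(2024)]{bonetti2024}
P.~Bonetti, A.~M. Metelli and M.~Restelli (2024).
Interpetable [sic] target-feature aggregation for multi-task learning based on bias-variance analysis.
arXiv:2406.07991.

\bibitem[de~Rooij et~al.(2019)]{derooij2019}
M.~de~Rooij, B.~C. Pratiwi, M.~Fokkema, E.~Dusseldorp and H.~Kelderman (2019).
The early roots of statistical learning in the psychometric literature: a review and two new results.
arXiv:1911.11463.

\bibitem[Frisch and Waugh(1933)]{frisch1933}
R.~Frisch and F.~V. Waugh (1933).
Partial time regressions as compared with individual trends.
\emph{Econometrica} 1, 387--401.

\bibitem[Golub(1965)]{golub1965}
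G.~H. Golub (1965).
Numerical methods for solving linear least squares problems.
\emph{Numerische Mathematik} 7, 206--216.

\bibitem[Hocking(1976)]{hocking1976}
R.~R. Hocking (1976).
The analysis and selection of variables in linear regression.
\emph{Biometrics} 32, 1--49.

\bibitem[Kolodziejczyk(1935)]{kolodziejczyk1935}
S.~Kolodziejczyk (1935).
On an important class of statistical hypotheses.
\emph{Biometrika} 27, 161--190.

\bibitem[Lehmann and Romano(2005)]{lehmann2005}
E.~L. Lehmann and J.~P. Romano (2005).
\emph{Testing Statistical Hypotheses}, 3rd edition. Springer.

\bibitem[Magnus(1999)]{magnus1999}
J.~R. Magnus (1999).
The traditional pretest estimator.
\emph{Teoriya Veroyatnostei i ee Primeneniya} 44(2), 401--418.

\bibitem[Toro-Vizcarrondo and Wallace(1968)]{toro1968}
C.~Toro-Vizcarrondo and T.~D. Wallace (1968).
A test of the mean square error criterion for restrictions in linear regression.
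\emph{Journal of the American Statistical Association} 63, 558--572.

\bibitem[Wallace(1972)]{wallace1972}
T.~D. Wallace (1972).
Weaker criteria and tests for linear restrictions in regression.
\emph{Econometrica} 40, 689--698.

\end{thebibliography}

\appendix

\section{Two-dimensional analysis: additional results}\label{app:extra}

This appendix relates Theorem~\ref{thm:key} to the other variance and bias comparisons of \citet{bonetti2023a}.

\subsection{Limits}

The following result gives the values in their Theorems 2 and 4 as almost sure limits.

\begin{proposition}\label{prop:limit}
Let the rows of $\bX$ be the first $n$ terms of a sequence of independent copies of $x$, and let $\kappa=\sigma^2_{x_1}\sigma^2_{x_2}(1-\rho^2)/\sigma^2_{x_1+x_2}$. Almost surely, as $n\to\infty$,
\[
\Dv=(1+o(1))\frac{\sigma^2}{n-1},\qquad
\Db=(1+o(1))\,\kappa\,(w_1-w_2)^2,
\]
where the $o(1)$ terms do not depend on $w$ or $\sigma$.
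\end{proposition}

\begin{proof}
By the strong law of large numbers, $\bX^T\bX/(n-1)\to\Sigma$. So $t^2/(n-1)\to\kappa$ by \eqref{eq:t}. Since $\Sigma$ is nonsingular, we also have $\sigma_u^2/\hat\sigma_u^2\to1$ uniformly over nonzero linear functions $u$. The linear function $\mu$ equals $1$ at $q$ and $0$ at the other rows in \eqref{eq:rows}, so $\hat\sigma_\mu^2=1/(n-1)$. Hence $(n-1)c=\sigma_\mu^2/\hat\sigma_\mu^2\to1$, and \eqref{eq:key} gives both claims.
\end{proof}

\begin{remark}
Condition \eqref{eq:caseI} says that $r=(n-1)\kappa(w_1-w_2)^2/\sigma^2$ is at most $1$, and the proposition gives $\Db/\Dv=(1+o(1))\,r$. For any $\eta>0$, it follows that almost surely, for all large $n$, condition \eqref{eq:caseI} decides the comparison correctly for all $w,\sigma$ with $|r-1|\ge\eta$.
\end{remark}

\subsection{Finite samples}

If $\hat\sigma_{x_1}=\hat\sigma_{x_2}=\hat\sigma_x$, then $p_1^2=p_2^2$ in \eqref{eq:rows}. Since $p_1+p_2\neq0$, we get $p_1=p_2$ and $\mu=(x_1-x_2)/(2t)$. If also $\sigma_{x_1}=\sigma_{x_2}=\sigma_x$, then $c=\sigma_x^2(1-\rho)/(2t^2)$, and \eqref{eq:key} becomes their Theorems 3 and 5:
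\[
\Dv=\frac{\sigma^2}{n-1}\cdot\frac{\sigma_x^2(1-\rho)}{\hat\sigma_x^2(1-\hat\rho)},
\qquad
\Db=\frac{\sigma_x^2(1-\rho)(w_1-w_2)^2}{2}.
\]

Their Appendix B treats $\sigma_{x_1}=\sigma_{x_2}=1$ with arbitrary sample variances. With $A=\hat\sigma^2_{x_1}$, $B=\hat\sigma^2_{x_2}$ and $C=\hat\rho\,\hat\sigma_{x_1}\hat\sigma_{x_2}$, the condition obtained there is
\[
\sigma^2(A+B+2C)\,N_1\ \ge\ (n-1)(w_1-w_2)^2(AB-C^2)\,N_2,
\]
where
\begin{align*}
N_1&=(A-B)^2+2(1-\rho)(A+C)(B+C),\\
N_2&=2(1-\rho)(A+B+C)C+A^2+B^2-2\rho AB .
\end{align*}
Expanding shows that both $N_1$ and $N_2$ equal the variance of $(B+C)x_1-(A+C)x_2$. This variance is positive, because $A+B+2C>0$ and $\Sigma$ is nonsingular. Cancelling it leaves exactly \eqref{eq:general}, so Theorem~\ref{thm:main} covers this case too.

\end{document}
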